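\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\xt}{\mathbf{x}_{\text{test}}}
\newcommand{\yt}{y_{\text{test}}}
\newcommand{\DL}{\textsc{Debuggable-Lin}}

\title{Data Debugging is NP-hard Because SGD Builds Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data debugging tries to repair a wrong prediction by deleting training samples and retraining.
Guo, Chen, Fu and Miao proved that, for linear classifiers trained by stochastic gradient descent (SGD), deciding whether such a repair exists is NP-hard under every training order.
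Their proof tailors a non-convex loss to each instance and controls the drift of the parameter over two epochs.
We give a proof that rests on one exact invariant: on the incidence vectors of a graph, SGD with a hinge loss is the greedy algorithm for independent sets.
We obtain (1) a half-page proof of their theorem;
(2) the same conclusion for each fixed hinge-like loss and each constant learning rate, where their results need an adversarial order;
and (3) as a supplement, short proofs of their two hardness results in fixed dimension.
\end{abstract}

\section{Introduction}

When a trained model gets a test instance wrong, one remedy is to locate the training samples responsible, delete them, and train again. This task is known as data debugging or data cleansing \cite{hara}. Common methods rank the samples by a score and delete the worst ones, with no guarantee of finding a repair when one exists. To explain this, Guo, Chen, Fu and Miao \cite{guo} studied the following decision problem.

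\begin{problem}[\textsc{Debuggable}]
Given a training procedure, training data $T$ and a test instance $(\xt,\yt)$, does some subset of $T$ yield a model that labels $\xt$ with $\yt$?
\end{problem}

Their main theorem \cite[Theorem 3.1]{guo} says that the problem is NP-hard for linear classifiers trained by SGD, in whatever order the samples are processed. The loss function and the dimension are part of the input. The proof is a reduction from \textsc{Monotone 1-in-3 SAT}. It uses variable and clause gadgets, coordinate-dependent learning rates, and a loss made of six ramps that changes with the size of the formula. One epoch writes a truth assignment into the parameter and a second epoch checks it. Because the gadgets perturb one another, six lemmas and two corollaries are spent on following the parameter through the two epochs.

We observe that there is no need to write a solution first and check it afterwards. A hinge loss already ignores a sample whose margin is large. We take one sample for each vertex of a graph, so that an update on a vertex raises the margins of that vertex and of its neighbors, and no others. The vertices that cause updates then form an independent set, and the test instance counts them. The order may affect which independent set appears, but it has no effect when the retained vertices are already independent. That is all the reduction needs.

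Our contributions are as follows; Table~\ref{tab:results} compares them with \cite{guo}.
\begin{itemize}
\item We prove the main theorem of \cite{guo} with one kind of sample, one fixed convex loss, unit learning rate, and no error estimates. The only outside fact used is that \textsc{Independent Set} is NP-hard.
\item By changing only the initial parameter, we get hardness under all training orders for each hinge-like loss, including the usual hinge loss and the perceptron loss.
\item Independently of the above, we shorten the two fixed-dimension reductions of \cite{guo}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{NP-hard cases of data debugging for SGD-trained linear classifiers}\label{tab:results}
\begin{tabular}{ccccc}
\toprule
Loss Function & Dimension & Training Order & In \cite{guo} & Here\\
\midrule
Part of the input & Unbounded & Any & Theorem 3.1 & Theorem \ref{thm:main}\\
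Each hinge-like loss & Unbounded & Any & -- & Theorem \ref{thm:hinge}\\
Each hinge-like loss & Each $d\ge 2$ & Adversarial & Theorem 4.3 & Theorem \ref{thm:two}\\
Hinge-like, $\beta<0$ & $d=1$ & Adversarial & Theorem 4.4 & Theorem \ref{thm:one}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Scores for training samples are usually based on influence functions \cite{koh}, on retracing the steps of SGD \cite{hara}, or on Shapley values \cite{ghorbani}. On the complexity side, the closest work is \cite{guo}, and we know of no other proof of its main theorem. We take from it the problem, the training model, and the use of a dummy coordinate to store a threshold. Chatziafratis, Roughgarden and Wang \cite{crw} showed earlier that gradient descent, cycling through an adversarially ordered data set, can simulate polynomial-space computations. Gupta et al.\ \cite{gupta} encode a graph by $0/1$ samples and reduce \textsc{Vertex Cover} to a label-flipping problem for linear classifiers. Their problem has a budget on the changes and involves no training dynamics. Kelbel, Archer and Russo \cite{kelbel} prove NP-completeness for choosing the order of gradient steps, rather than a subset of them.

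The combinatorial ingredients of our proof are classical. One is the greedy construction of a maximal independent set. The other is the representation of a vertex by its incident edges, as in the standard reduction to \textsc{Set Packing} that goes back to Karp \cite{karp}. What we add is the observation that SGD runs the former on the latter.

\section{Preliminaries and Problem Definition}

We work in the model of \cite{guo}. All numbers in an instance are rational.

\textbf{Linear classifiers and training data.}
A parameter $\bw\in\mathbb{R}^d$ labels an input $\bx$ with $1$ if $\bw^\top\bx\ge 0$, and with $-1$ if not. Training data is a finite multiset of samples $(\bx,y)\in\mathbb{R}^d\times\{-1,1\}$. The \emph{margin} of a sample is $y\bw^\top\bx$.

\textbf{Loss functions.}
A loss $\mathcal{L}$ is a function of the margin. It is \emph{hinge-like} if $\mathcal{L}(z)=\alpha\max\{0,\beta-z\}$ for some $\alpha>0$ and some $\beta$.

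\textbf{Stochastic gradient descent.}
SGD starts from $\bw^{(0)}$ and runs for one or more epochs. An epoch visits each sample once, in a sequence called the \emph{training order}. Given learning rates $\boldsymbol{\eta}=(\eta_1,\dots,\eta_d)$, a visit to $(\bx,y)$ subtracts $\eta_i\,\mathcal{L}'(y\bw^\top\bx)\,yx_i$ from each coordinate $w_i$. Training stops after an epoch that moves $\bw$ by less than a threshold $\varepsilon>0$, or after a prescribed number of epochs. The final parameter is written $\bw^*$. For a hinge-like loss with $\alpha=1$ and $\boldsymbol{\eta}=\mathbf{1}$, a visit to $(\bx,1)$ has the effect
\begin{equation}\label{eq:step}
\bw\leftarrow
\begin{cases}
\bw+\bx & \text{if } \bw^\top\bx<\beta \quad(\text{the sample is \emph{activated}}),\\
\bw & \text{if } \bw^\top\bx>\beta.
\end{cases}
\end{equation}
No margin in our reductions ever equals $\beta$, so the convention for $\mathcal{L}'(\beta)$ does not matter.

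\textbf{Problem definition.}
For this training procedure, \textsc{Debuggable} takes the following form.

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{mdframed}[linewidth=1pt]
\DL

\textbf{Input:} $T$, $\mathcal{L}$, $\bw^{(0)}$, $\boldsymbol{\eta}$, $\varepsilon$ as above, and a test instance $(\xt,\yt)$.

\textbf{Output:} ``Yes'' exactly when SGD on some $T'\subseteq T$ ends at a parameter that labels $\xt$ with $\yt$.
\end{mdframed}
\end{minipage}
\end{center}

A reduction works \emph{under all training orders} if it builds its instance without knowing the order, and is correct however the order is chosen. The order may differ from subset to subset and from epoch to epoch.

\section{Results for Unfixed Loss Functions}\label{sec:main}

This section contains the whole proof of the main theorem. Although the reduction may choose a loss for each instance, it always chooses the same one.

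\begin{theorem}\label{thm:main}
Under all training orders, \DL{} is NP-hard. This holds for every threshold and every limit on the number of epochs.
\end{theorem}

\begin{proof}
We reduce from the following NP-hard problem, which is \textsc{Clique} \cite{karp} in the complement graph.

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{mdframed}[linewidth=1pt]
\textsc{Independent Set}

\textbf{Input:} A simple graph $G=(V,E)$ and an integer $k$ with $1\le k\le |V|$.

\textbf{Output:} ``Yes'' exactly when $G$ has $k$ pairwise non-adjacent vertices.
\end{mdframed}
\end{minipage}
\end{center}

\textbf{The reduction.}
Use one coordinate for each vertex, one for each edge, and a dummy coordinate $\star$. Write $\be_j$ for the unit vector of coordinate $j$. Take $\mathcal{L}(z)=\max\{0,\frac12-z\}$, $\boldsymbol{\eta}=\mathbf{1}$, $\yt=1$ and $T=\{(\bx_v,1): v\in V\}$, with
\[
\bx_v=\be_v+\sum_{f\in E:\ v\in f}\be_f,
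\qquad
\bw^{(0)}=-k\,\be_\star,
\qquad
\xt=\be_\star+\sum_{v\in V}\be_v .
\]
This takes polynomial time. Note that $\bx_u^\top\bx_v\ge 1$ if $u$ and $v$ are equal or adjacent, and $\bx_u^\top\bx_v=0$ otherwise.

\textbf{The invariant.}
Run SGD on any subset of $T$, in any order. We claim that at all times
\begin{equation}\label{eq:inv}
\bw=\bw^{(0)}+\sum_{u\in A}\bx_u \quad\text{and}\quad A\text{ is independent},
\end{equation}
where $A$ is the set of vertices whose samples have been activated so far. This is true at the start, with $A=\emptyset$. Suppose it is true just before a visit to $(\bx_v,1)$. Since $(\bw^{(0)})^\top\bx_v=0$, the margin is $\sum_{u\in A}\bx_u^\top\bx_v$. Apply \eqref{eq:step} with $\beta=\frac12$.
\begin{itemize}
\item[(a)] If $A$ contains $v$ or a neighbor of $v$, the margin is at least $1$, and nothing changes.
\item[(b)] Otherwise the margin is $0$, so $\bx_v$ is added to $\bw$ and $v$ joins $A$, which stays independent.
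\end{itemize}
This proves \eqref{eq:inv}. Hence $(\bw^*)^\top\xt=|A|-k$ whenever training stops, and the prediction is correct exactly when $|A|\ge k$. It remains to see that some subset achieves this if and only if $(G,k)$ is a yes-instance.

\underline{If:} Given an independent set of size $k$, keep only its samples. Every visit in the first epoch falls under (b), so $|A|=k$.

\underline{Only if:} If some subset gives the correct prediction, its set $A$ is independent and has at least $k$ vertices.
\end{proof}

For example, let $G$ be the path $1-2-3$ and let $k=2$. If all three samples are kept and vertex $2$ comes first, then $A=\{2\}$ and the prediction is wrong. After the sample of vertex $2$ is deleted, $A=\{1,3\}$ in either order and the prediction is right.

\medskip
\textbf{Remarks.}
(1) All numbers in the instance are bounded by $|V|$, and all vectors are integral, so the hardness is strong. After the first epoch, every retained vertex lies in $A$ or has a neighbor there. Thus $\bw$ has reached a fixed point, and SGD stops even with no limit on the epochs.

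(2) The informal description in \cite{guo} assumes that the model trained on all of $T$ is wrong, although \DL{} does not require it. To enforce this, add an isolated vertex $p$ to $G$, and give $\xt$ the entry $-n$ at $p$ instead of $1$, where $n$ is the original number of vertices. If the sample of $p$ is kept, it is activated by (b), and $(\bw^*)^\top\xt\le n-n-k<0$. So training on all the data fails under every order, and the successful subsets are the same as before.

(3) If the loss is piecewise linear, the order is given and the number of epochs is polynomially bounded, the problem is also in NP, hence NP-complete. One guesses the subset and runs SGD. Each step adds one of polynomially many rational vectors determined by the input, so the bit lengths stay polynomial.

\section{Results for Fixed Loss Functions}\label{sec:fixed}

The results of this section are supplementary. Fix any hinge-like loss and any constant learning rate $\boldsymbol{\eta}=(\eta,\dots,\eta)$ with $\eta>0$, where $\alpha,\beta,\eta$ are rational. The vector $\bw/(\alpha\eta)$ makes the same predictions as $\bw$, and it obeys \eqref{eq:step} with $\beta/(\alpha\eta)$ in place of $\beta$. Since no argument below depends on $\varepsilon$, we may assume $\alpha=\eta=1$. All labels in the reductions, including $\yt$, are $1$.

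\subsection{The Case of Unbounded Dimension}

\begin{theorem}\label{thm:hinge}
Theorem~\ref{thm:main} remains true for each fixed hinge-like loss and each constant learning rate.
\end{theorem}

\begin{proof}
Put $c=\beta-\frac12$, and change the initial parameter in Section~\ref{sec:main} to
\[
\bw^{(0)}=c\sum_{v\in V}\be_v-(k+c|V|)\,\be_\star .
\]
We still have $(\bw^{(0)})^\top\xt=-k$. Every margin is shifted by $c$, so it is at least $\beta+\frac12$ in case (a) and equals $\beta-\frac12$ in case (b). The rest of the proof is unchanged.
\end{proof}

\subsection{The Case of Fixed Dimension}

The next two theorems are Theorems 4.3 and 4.4 of \cite{guo}. As there, SGD runs for one epoch in an order chosen by the reduction. We keep their idea of accumulating a subset sum in the parameter and testing it at the end. Our versions need neither a case distinction on $\beta$ in dimension two nor a cardinality constraint in dimension one. Both start from the following NP-hard problem \cite{karp}.

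\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{mdframed}[linewidth=1pt]
\textsc{Subset Sum}

\textbf{Input:} Positive integers $a_1,\dots,a_n$ and $t$. We write $s=a_1+\dots+a_n$.

\textbf{Output:} ``Yes'' exactly when $\sum_{i\in I}a_i=t$ for some $I\subseteq\{1,\dots,n\}$.
\end{mdframed}
\end{minipage}
\end{center}

\begin{theorem}\label{thm:two}
For one epoch in an adversarial order, \DL{} is NP-hard in each dimension $d\ge2$, for each hinge-like loss and each constant learning rate.
\end{theorem}

\begin{proof}
Extra coordinates can be set to zero, so let $d=2$. Put $K=s+2|\beta|+1$, $\bw^{(0)}=(-K-t,\ K-\frac12)$ and $\xt=(1,0)$. The training inputs, in order, are
\[
(a_1,0),\ \dots,\ (a_n,0),\ (K,K).
\]
Before the last input, $w_1\le s-K-t<-|\beta|$. So each retained $(a_i,0)$ has margin $a_iw_1\le w_1<\beta$ and is activated. If the retained $a_i$ sum to $\sigma$, they lead to $\bw=(\sigma-t-K,\ K-\frac12)$, which predicts $-1$.

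The last sample must therefore be kept and activated. Its margin is $K(\sigma-t-\frac12)$. As $K/2>|\beta|$, this is below $\beta$ if $\sigma\le t$ and above $\beta$ if $\sigma\ge t+1$. Activation gives $w_1^*=\sigma-t$, which predicts $1$ exactly when $\sigma\ge t$. So a subset succeeds if and only if it contains the last sample and has $\sigma=t$.
\end{proof}

When $\beta<0$, the same plan works in one dimension. The proof is in Appendix~\ref{app:one}.

\begin{theorem}\label{thm:one}
For one epoch in an adversarial order, \DL{} is NP-hard in dimension $d=1$, for each hinge-like loss with $\beta<0$ and each constant learning rate.
\end{theorem}

\section{Discussion and Conclusion}

The hardness of data debugging under all training orders does not depend on a specially designed loss, on uneven learning rates, or on several epochs. It already follows from the basic feature of the hinge loss, that learning one sample can switch another off.

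The reduction also illustrates the point made in \cite{guo} that a sample cannot be judged in isolation. In the proof of Theorem~\ref{thm:main}, every sample used alone raises $\bw^\top\xt$ by exactly $1$, and all the difficulty lies in which pairs of samples overlap.

Our arguments leave two questions untouched. The first is whether a fixed hinge-like loss gives hardness under all training orders when the dimension is also fixed. The second is what happens for losses whose derivative never vanishes, such as the logistic loss, where no sample is ever switched off completely.

\appendix
\section{Detailed Proof of Theorem \ref{thm:one}}\label{app:one}

\begin{proof}
We reduce from \textsc{Subset Sum}. Put $b=-\beta>0$, $\delta=\min\{1,b\}/s$ and $K=(b+1)/\delta$. Let $r$ be the least positive multiple of $\delta/2$ with $r^2>b$; binary search finds it in polynomial time. Then
\[
\delta s\le 1<K,\qquad \delta s\le\sqrt b<r,\qquad r(r-\delta)<(r-\delta/2)^2\le b<r^2 .
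\]
Take $w^{(0)}=-K-r-\delta t$ and $x_{\text{test}}=1$. The training inputs, in order, are
\[
\delta a_1,\ \dots,\ \delta a_n,\ K,\ r .
\]
When any of the first $n+1$ inputs is visited, $w\le w^{(0)}+\delta s<-K$. Each of them is at least $\delta$, so its margin is below $-K\delta<\beta$, and it is activated. Let $\sigma$ be the sum of the retained $a_i$.

If the input $K$ is deleted, then $w^*\le w^{(0)}+\delta s+r<\delta s-K<0$, and the prediction is wrong. If it is kept, it leads to $w=-r+\delta(\sigma-t)<0$, so the last sample must also be kept and activated. Its margin is $-r^2+r\delta(\sigma-t)$. This is at most $-r^2<\beta$ if $\sigma\le t$, and at least $-r(r-\delta)>\beta$ if $\sigma\ge t+1$. Activation gives $w^*=\delta(\sigma-t)$, which predicts $1$ exactly when $\sigma\ge t$. So a subset succeeds if and only if it contains the last two samples and has $\sigma=t$.
\end{proof}

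\end{document}
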